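# Deterministic Acceleration under an Arbitrary Known Sequence of Gradient Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated iterated filtering (Nguyen 2023) maximizes a log-likelihood from biased estimates of its gradient. Its accelerated rate requires every bias to decay faster than $k^{-2}$. We study the same problem for an arbitrary sequence of $N$ error bounds, known in advance, and a log-likelihood with a Lipschitz gradient on $\mathbb R^d$. In the concave case we give an explicit quantity $Q$ and a deterministic algorithm whose normalized optimality gap and gradient norm are at most $Q\exp(O(\sqrt{\log N\log\log N}))$. In high dimension, no deterministic algorithm does better than a constant multiple of $Q$, and for some sequences every deterministic algorithm loses a factor $\exp(\Omega(\sqrt{\log N}))$. For any $\eta>0$, the optimal rates $N^{-2}$ for the gap and $N^{-4}$ for the squared gradient are attained under suitable non-monotone sequences in which almost all bounds are as large as $k^{-3/2-\eta}$. The exponent $3/2$ cannot be lowered. In the non-concave case we determine the deterministic minimax rate up to a constant.

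*Keywords:* accelerated gradient, biased gradient, iterated filtering, perturbation policy, minimax rate.

## 1. Introduction

The likelihood of a partially observed Markov process (POMP) model can rarely be differentiated directly. Iterated filtering (Ionides, Bretó, and King 2006) estimates the score by perturbing the parameters, which introduces a bias (Doucet, Jacob, and Rubenthaler 2013). Nguyen (2023) adapted the accelerated method of Ghadimi and Lan (2016) to such estimates. For a concave log-likelihood and errors $O(k^{-2-\delta-\delta_1})$, where $0<\delta\le1$ and $\delta_1>0$, Theorem 2 of that paper gives an optimality gap $O(N^{-1-\delta})$ and a squared estimated gradient $O(N^{-2-\delta})$. Without concavity, it gives a squared estimated gradient $O(1/N)$ under summable errors.

Sharper deterministic results are available. If $b_k$ bounds the $k$th error, Schmidt, Le Roux, and Bach (2011) obtain a gap $O(N^{-2})$ when $\sum_k kb_k<\infty$. On a bounded domain, a uniform error $O(N^{-2})$ suffices (d'Aspremont 2008). Further bounds are due to Devolder, Glineur, and Nesterov (2014) and to Liu and Tajbakhsh (2024), and Van Dessel and Glineur (2023) optimize the schedule of errors in such bounds. These analyses charge each iteration for its own error, so a later accurate gradient does not repair earlier inaccurate ones.

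Randomized methods can make such repairs through multilevel Monte Carlo (Giles 2008; Hu, Wang, Chen, and He 2024). The closest work we know is that of Paing and Jacot (2026), in which a gradient of accuracy $b$ costs $b^{-\gamma}$. Their randomized methods reach a gap $\varepsilon$ at expected cost of order $\varepsilon^{-(2+3\gamma)/4}$ for $\gamma<2$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ for $\gamma=2$, and $\varepsilon^{-\gamma}$ for $\gamma>2$. They prove a lower bound of order $\varepsilon^{-\gamma}$. This leaves open what can be guaranteed deterministically, for every realization of the errors, which is the kind of guarantee in Nguyen (2023).

We make three contributions for smooth concave objectives and known error bounds. First, we give a deterministic algorithm that is minimax optimal among deterministic algorithms, up to a factor $N^{o(1)}$, for every bias sequence. This holds both in value and in gradient norm, with the worst case taken over all dimensions. Second, we prove that the factor over our formula cannot be reduced to a power of $\log N$. In the cost model with $\gamma=2$, this separates deterministic from randomized methods by more than any power of the logarithm. Third, we show that suitable non-monotone policies retain the exact optimal orders while almost all errors are of order $k^{-3/2-\eta}$, whereas monotone policies need errors $O(k^{-2})$.

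Section 2 sets out the model. Section 3 presents the algorithm and the theorems, Section 4 gives examples, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2. Background of biased gradient approximation

Let $\ell(\theta)$ be the log-likelihood of a POMP model. Under regularity conditions, a perturbation of size $\tau_k$ yields an approximation of $\nabla\ell$ with bias $O(\tau_k^2)$ (Nguyen and Ionides 2017, Theorem 5). A perturbation policy therefore determines a sequence of error bounds, and we take this sequence as the starting point. Any Monte Carlo error must be included in the bounds.

**Assumption 1.** *The function $\ell:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $\ell^*=\sup\ell$ is finite.*

**Assumption 2.** *Positive numbers $b_1,\dots,b_N$ are known in advance. At call $k$ the algorithm chooses a point $\theta_k$ and receives $\nabla\ell(\theta_k)+\epsilon_k$, where $\|\epsilon_k\|\le b_k$. The errors are otherwise arbitrary. After $N$ calls it returns a point $\hat\theta$.*

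**Assumption 3.** *The function $\ell$ is concave and has a maximizer within distance $R$ of the starting point $\theta_0$.*

The constants $L$ and $R$ are known. Under Assumptions 1–3, let $\mathcal V$ be the smallest worst-case value of $(\ell^*-\ell(\hat\theta))/R$ that a deterministic algorithm can guarantee. Let $\mathcal G$ be the same quantity for $\|\nabla\ell(\hat\theta)\|$. In both we take the supremum over $d$.

Call a set of calls $k_1<\dots<k_m$ *$\sigma$-spread* if

$$\min_{k_i\le k\le k_j}b_k\le\frac{\sigma}{\sqrt{j-i+1}}\qquad\text{for all }1\le i\le j\le m. \tag{1}$$

Let $\sigma_m$ be the least $\sigma$ for which some set of $m$ calls is $\sigma$-spread. Define

$$B_0=0,\qquad B_m=\frac{\sigma_m}{\sqrt m},\qquad Q=\min_{0\le m\le N}\left\{\frac{LR}{(m+1)^2}+B_m\right\}. \tag{2}$$

The quantity $Q$ depends on the order of the $b_k$ as well as on their sizes. We write $c,C$ for positive universal constants.

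## 3. Proposed nested accelerated method

Write $f=-\ell$ and fix a $\sigma$-spread set of $m$ calls. A *request of weight $r$* at a point $x$ uses the next $r$ members $k_i,\dots,k_{i+r-1}$ of this set. It submits $x$ at every call from $k_i$ to $k_{i+r-1}$ and keeps the answer with the smallest $b_k$. By (1), this gives $\nabla f(x)$ with error at most $\sigma/\sqrt r$. We may make any sequence of requests of total weight at most $m$.

An *objective of curvature $\mu$* is a function $F=f+\psi$, where $\psi$ is a known quadratic with Hessian $\mu I$. A *solver with residual $e$* takes such an $F$ and a point $y$, and returns $x$ with

$$\|\nabla F(x)\|\le\frac\mu4\|x-y\|+e. \tag{4}$$

The simplest solver, $\mathcal S_0$, makes a request of weight 1 at $y$, obtains $g$, and solves $g+\nabla\psi(x)=0$. Then $\|\nabla F(x)\|\le L\|x-y\|+\sigma$. Thus $\mathcal S_0$ has residual $\sigma$ whenever $\mu\ge4L$.

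---

**Algorithm 1** Accelerated stage

**Input:** an objective $F=f+\psi$ of curvature $\mu$, a point $x_0$, integers $T\ge48$ and $r\ge1$, a solver $\mathcal S$.

1. Set $\nu=\mu(T/48)^2$ and $z_0=x_0$.
2. For $t=1,\dots,T$:
   - set $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$;
   - set $x_t=\mathcal S\big(F+\frac\nu2\|\cdot-y_t\|^2,\ y_t\big)$;
   - obtain $g_t$ from a request of weight $r$ at $x_t$;
   - set $z_t=z_{t-1}-\frac{t}{2\nu}\big(g_t+\nabla\psi(x_t)\big)$.
3. Return $x_T$.

---

**Algorithm 2** Nested solver $\mathcal S_K$, for $K\ge1$

**Input:** an objective $F$ of curvature $\mu$, a point $y$, and, if $K\ge2$, an integer $q\ge48$ shared by all levels.

1. Set $F_0=F$, $\hat x_{-1}=y$ and $\mu_s=4^s\mu$. Let $J\ge0$ be the first index with $\mu_J\ge L$.
2. For $s=0,\dots,J$:
   - set $T=\lceil48\sqrt{1+4L/\mu_s}\rceil$ if $K=1$, and $T=q$ otherwise;
   - obtain $\hat x_s$ from Algorithm 1 with input $F_s,\ \hat x_{s-1},\ T,\ r=q^{K-1},\ \mathcal S_{K-1}$;
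   - set $F_{s+1}=F_s+\frac{3\mu_s}2\|\cdot-\hat x_s\|^2$.
3. Return $\hat x_J$.

---

Algorithm 1 is the accelerated hybrid proximal extragradient step of Monteiro and Svaiter (2013). Its division of work between two loops is related to gradient sliding (Lan 2016). The loop in Algorithm 2 is recursive regularization (Allen-Zhu 2018; Foster et al. 2019; Lan, Ouyang, and Zhang 2023). The gain comes from nesting the two at different accuracies. The residual $e$ of the inner solver contributes only $e/\sqrt T$ to the error of a stage, as independent noise would.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For all integers $1\le m\le N$ and $K\ge1$, a deterministic algorithm built from Algorithm 2 returns $\hat\theta$ such that, for every admissible sequence of errors,*

$$\max\left\{\|\nabla\ell(\hat\theta)\|,\ \frac{\ell^*-\ell(\hat\theta)}R\right\}\le C^K\left\{\frac{LR}{m^2}+(\log 2m)^{3K/2}\,m^{1/(2K)}B_m\right\}. \tag{5}$$

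*In particular, for $N\ge16$,*

$$\max\{\mathcal V,\mathcal G\}\le Q\exp\big(C\sqrt{\log N\log\log N}\big). \tag{6}$$

**Theorem 2.** *Under Assumptions 1–3, every bias sequence satisfies $\min\{\mathcal V,\mathcal G\}\ge Q/112$.*

Thus $Q$ is the deterministic minimax rate, up to $N^{o(1)}$, for every sequence. The next theorem shows that a factor close to the one in (6) is unavoidable.

**Theorem 3.** *There are universal constants $c,\kappa_0>0$ such that the following holds under Assumptions 1–3.*

*a) If $\sum_kb_k^{-2}\le\bar b^{-2}$ and $LR\ge\kappa_0\bar b$, then*

$$\min\{\mathcal V,\mathcal G\}\ge c\,\bar b\exp\big(c\sqrt{\log(LR/\bar b)}\big).$$

*This remains true if the deterministic algorithm chooses the $b_k$ as it runs, subject to the same bound on the sum.*

*b) For every sufficiently large $N$, some bias sequence satisfies*

$$\min\{\mathcal V,\mathcal G\}\ge Q\exp(c\sqrt{\log N}).$$

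Without concavity the order of the calls is irrelevant. Let $b_{(m)}$ be the $m$th smallest bound, with $b_{(0)}=0$. The following statement combines the usual analysis of biased gradient ascent (see Ajalloeian and Stich 2020) with a known hard function. We include it to cover the non-concave half of Nguyen's theorem.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\ell^*-\ell(\theta_0)\le\Delta$, with $\Delta>0$ known. Put*

$$P=\min_{0\le m\le N}\left\{\frac{L\Delta}{m+1}+b_{(m)}^2\right\}.$$

*The deterministic minimax value of $\|\nabla\ell(\hat\theta)\|^2$, over all dimensions, lies between $P/3648$ and $16P$.*

Keeping $K$ fixed in (5) gives exact orders.

**Corollary 1.** *Suppose Assumptions 1–3 hold. Fix $L$, $R$ and an infinite sequence $\{b_k\}$.*

*a) Suppose there are $D,\eta>0$ such that, for all $N$ and $r$, any $r$ consecutive calls in $(N/2,N]$ include one with $b_k\le DN^{-3/2-\eta}r^{-1/2}$. Then the algorithm of Theorem 1 attains*

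$$\ell^*-\ell(\hat\theta)=O(N^{-2}),\qquad\|\nabla\ell(\hat\theta)\|^2=O(N^{-4}).$$

*b) If $\mathcal V$ or $\mathcal G$ is $O(N^{-2})$, then a positive proportion of the first $N$ calls have $b_k=O(N^{-3/2})$. If the sequence is also non-increasing, then $b_N=O(N^{-2})$.*

*Proof.* For a), use the $m=\lceil N/2\rceil$ calls in $(N/2,N]$. Then $B_m=O(N^{-2-\eta})$, and (5) gives the claim for any fixed $K>1/(2\eta)$.

For b), Theorem 2 gives $Q=O(N^{-2})$. Hence some $m=\Omega(N)$ has $B_m=O(N^{-2})$. Taking $i=j$ in (1) gives $b_{k_i}\le\sqrt m\,B_m$. Taking $i=1$ and $j=m$ gives $b_N\le B_m$ for a non-increasing sequence. □

The error condition of Nguyen (2023) is a special case of part a), with $\eta=\delta+\delta_1$. Under that condition the rates $N^{-1-\delta}$ and $N^{-2-\delta}$ improve to $N^{-2}$ and $N^{-4}$, and the second now concerns the true gradient at the returned point. On borderline sequences such as $b_k=k^{-2}$, the classical bounds on the gap are better than (6) by the subpolynomial factor.

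## 4. Examples

### 4.1. Perturbation policies with occasional accurate calls

Let $b_k=k^{-2-\eta}$ when $k$ is a perfect square, and $b_k=k^{-7/4-\eta}$ otherwise. Any $3\sqrt N$ consecutive integers up to $N$ include a square, so Corollary 1a applies. The optimal rates hold although $\sum_kkb_k$ diverges for $\eta\le1/4$.

More levels give more room. Let $2^{v(k)}$ be the largest power of two dividing $k$, and put

$$b_k=k^{-3/2-\eta/2}\,2^{-v(k)/2}.$$

Any $r$ consecutive integers include one with $2^{v(k)}>r/2$, so Corollary 1a applies again. Here $b_k\ge k^{-3/2-\eta}$ outside a set of density zero. If the bias is of order $\tau_k^2$, almost all perturbations may therefore be of order $k^{-3/4-\eta/2}$. A monotone cooling schedule needs $\tau_k=O(1/k)$ for the same worst-case guarantee.

### 4.2. Priced accuracy

Take $L=R=1$, and let a call of accuracy $b$ cost $b^{-\gamma}$. Serve each request of weight $r$ by one call of accuracy $\sigma/\sqrt r$, with $\sigma=m^{-3/2}$. The proof of Theorem 1 gives error $m^{-2+o(1)}$ at cost at most $\sigma^{-\gamma}m^{\max\{1,\gamma/2\}}$. Accuracy $\varepsilon$ is therefore reached deterministically at cost

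$$\varepsilon^{-\max\{(2+3\gamma)/4,\ \gamma\}-o(1)}.$$

These are the exponents that Paing and Jacot (2026) obtain by randomization.

They are optimal for deterministic algorithms with a prescribed schedule. Indeed, Theorem 2 forces $B_m=O(\varepsilon)$ for some $m=\Omega(\varepsilon^{-1/2})$. By (1), the cost is then at least $\max\{m^{1-\gamma/2},1\}B_m^{-\gamma}$.

At $\gamma=2$, Theorem 3a shows that a deterministic algorithm needs cost $\varepsilon^{-2}\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ in high dimension, even if it chooses the accuracies adaptively. The randomized expected cost is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

## 5. Conclusion

For smooth concave objectives and known error bounds, the quantity $Q$ determines the deterministic minimax error up to a subpolynomial factor. Accurate gradients can be sparse, provided they are spread through the run.

The worst-case ratio of the minimax error to $Q$ lies between $\exp(c\sqrt{\log N})$ and $\exp(C\sqrt{\log N\log\log N})$, and we have not closed this gap. Our constants are large and we report no simulations. The lower bounds concern general objectives in high dimension. A particular POMP model, or mean-zero structure in the particle filter error, may permit better rates.

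## A. Proofs

We first record two standard tools. A function is called $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz.

Let $H$ be a maximum of finitely many affine *pieces*. For $s>0$, its Moreau envelope is

$$H^s(v)=\min_y\left\{H(y)+\frac{\|v-y\|^2}{2s}\right\}.$$

It is convex and $1/s$-smooth, and it has the same infimum and minimizers as $H$. If $y$ attains the minimum above, then $H(y)\le H^s(v)\le H(v)$. The gradient $\nabla H^s(v)=(v-y)/s$ is a convex combination of the slopes of the pieces that are maximal at $y$. We call these pieces *active*. Deleting inactive pieces does not change $y$.

**Lemma 1** (Taylor, Hendrickx, and Glineur 2017)**.** *Suppose finitely many triples $(x_k,\phi_k,g_k)$ satisfy*

$$\phi_k\ge\phi_l+\langle g_l,x_k-x_l\rangle+\frac{\|g_k-g_l\|^2}{2\Lambda}\quad\text{for all }k,l. \tag{7}$$

*Then some convex $\Lambda$-smooth function has value $\phi_k$ and gradient $g_k$ at each $x_k$, and all its gradients lie in the convex hull of the $g_k$. Conversely, the values and gradients of any convex $\Lambda$-smooth function satisfy (7).*

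*Proof.* The converse is the classical cocoercivity inequality. For the first statement take $H^{1/\Lambda}$, where

$$H(y)=\max_l\{\phi_l+\langle g_l,y-x_l\rangle+\|g_l\|^2/(2\Lambda)\}.$$

By (7), piece $k$ is maximal at $x_k-g_k/\Lambda$. This point therefore attains the minimum defining $H^{1/\Lambda}(x_k)$, which gives the stated value and gradient. □

The lower bounds use a *coordinate game* on $\mathbb R^I$, with $I$ finite. All coordinates start hidden. In round $k$ the player submits a point $x_k$, zero on the hidden coordinates, and a tolerance $b_k\in(0,\infty]$. The adversary may reveal more coordinates. It then returns a vector $\tilde g_k$ that is zero on those still hidden. At the end it names a function $f$ with $\|\nabla f(x_k)-\tilde g_k\|\le b_k$ for all $k$. The player's output is a final round with infinite tolerance.

**Lemma 2.** *A lower bound on the gap or gradient norm at the output of this game holds for every deterministic algorithm in dimension $d\ge|I|+N+1$.*

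*Proof.* This is the resisting rotation of Nemirovski and Yudin (1983), as used by Carmon et al. (2020). Take $\theta_0=0$. When coordinate $i$ is revealed, choose a unit vector $u_i$ orthogonal to all queries so far and to all vectors already chosen. Pass each query to the game through its inner products with the chosen vectors, and answer $-\sum_i\tilde g_{k,i}u_i$. After the output, choose the remaining $u_i$ in the same way. With $U=(u_i)$, the function $\ell(\theta)=-f(U^\top\theta)$ reproduces the play. □

### A.1. Proof of Theorem 1

**Lemma 3.** *Let $x^*$ minimize $F$. If $\mathcal S$ has residual $e$ on the objectives passed to it, Algorithm 1 satisfies*

$$\mu\|x_T-x^*\|\le\frac\mu{24}\|x_0-x^*\|+72\left(\frac e{\sqrt T}+\frac\sigma{\sqrt r}\right).$$

*Proof.* Put $\lambda_t=t/(2\nu)$, $A_t=\sum_{s\le t}\lambda_s=t(t+1)/(4\nu)$ and $v_t=\nabla F(x_t)$. The inner objective has curvature $\mu+\nu\le2\nu$, so (4) gives

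$$\|v_t+\nu(x_t-y_t)\|^2\le\tfrac12\nu^2\|x_t-y_t\|^2+2e^2.$$

Expanding the square yields

$$2\nu\langle v_t,x_t-y_t\rangle\le2e^2-\|v_t\|^2. \tag{8}$$

Write $\Delta_t=F(x_t)-F(x^*)$. Since $A_ty_t=A_{t-1}x_{t-1}+\lambda_tz_{t-1}$, convexity gives

$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le A_t\langle v_t,x_t-y_t\rangle+\lambda_t\langle v_t,z_{t-1}-x^*\rangle.$$

Let $P_t=2A_t\Delta_t+\|z_t-x^*\|^2$. Using (8) and $\lambda_t^2\le A_t/\nu$, we obtain

$$2A_t\Delta_t+\|z_{t-1}-\lambda_tv_t-x^*\|^2\le P_{t-1}+2A_te^2/\nu.$$

The point $z_t$ is within $\lambda_t\sigma/\sqrt r$ of $z_{t-1}-\lambda_tv_t$. Hence

$$\sqrt{P_t}\le\sqrt{P_{t-1}+2A_te^2/\nu}+\lambda_t\sigma/\sqrt r.$$

Induction, with $\sqrt{(u+v)^2+w}\le\sqrt{u^2+w}+v$ for nonnegative $u,v,w$, gives

$$\sqrt{P_T}\le\|x_0-x^*\|+e\sqrt{2TA_T/\nu}+A_T\sigma/\sqrt r.$$

Strong convexity gives $P_T\ge\mu A_T\|x_T-x^*\|^2$. Divide by $\sqrt{\mu A_T}$ and use $576\le\mu A_T\le1152$ and $\nu=\mu(T/48)^2$. □

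**Lemma 4.** *Put $\bar J=2+\log_2m$. On objectives of curvature $\mu\ge L/m^2$, the solver $\mathcal S_K$ has residual*

$$e_K=(864\bar J)^K\sigma q^{-(K-1)/2}$$

*and uses total weight at most*

$$4\cdot96^K\sqrt{L/\mu}+(3\bar Jq)^K.$$

*For $K=1$ the last term may be replaced by $98\bar J$.*

*Proof.* We use induction on $K$. Every inner objective has curvature at least $\mu$, and $J+1\le\bar J$. When $K=1$, the choice of $T$ gives $\nu\ge4L$, so $\mathcal S_0$ has residual $\sigma$. In every stage, the quantity $e/\sqrt T+\sigma/\sqrt r$ of Lemma 3 is therefore at most

$$\xi=2(864\bar J)^{K-1}\sigma q^{-(K-1)/2}.$$

Let $x_s^*$ minimize $F_s$, and put $d_s=\|\hat x_s-x_s^*\|$. We have $\nabla F_s(x_{s+1}^*)=3\m_s(\hat x_s-x_{s+1}^*)$ and $\nabla F_s(x_s^*)=0$. Monotonicity of $\nabla F_s$ gives $\langle\hat x_s-x_{s+1}^*,x_{s+1}^*-x_s^*\rangle\ge0$, and so

$$\|\hat x_s-x_{s+1}^*\|\le d_s,\qquad\|x_{s+1}^*-x_s^*\|\le d_s. \tag{9}$$

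Lemma 3 now yields

$$\mu_0d_0\le\tfrac\mu{24}\|y-x_0^*\|+72\xi,\qquad\mu_{s+1}d_{s+1}\le\tfrac16\mu_sd_s+72\xi.$$

Summing,

$$\sum_{s=0}^J\mu_sd_s\le\frac65\left(\frac\mu{24}\|y-x_0^*\|+72\bar J\xi\right). \tag{10}$$

The quadratic $F_s-F$ has Hessian $(\mu_s-\mu)I$. The optimality conditions for $x_s^*$ and $x_{s+1}^*$, with (9), give

$$\|\nabla F(x_{s+1}^*)-\nabla F(x_s^*)\|\le(\mu_s-\mu)d_s+3\mu_sd_s\le4\mu_sd_s.$$

Also $\nabla F(x_0^*)=0$, and $\|\nabla F(\hat x_J)-\nabla F(x_J^*)\|\le(L+\mu)d_J\le2\mu_Jd_J$. By (10),

$$\|\nabla F(\hat x_J)\|\le\frac\mu5\|y-x_0^*\|+\frac{1728}5\bar J\xi.$$

Strong convexity gives $\mu\|y-x_0^*\|\le\mu\|y-\hat x_J\|+\|\nabla F(\hat x_J)\|$. Substituting proves (4) with residual $432\bar J\xi=e_K$.

For the weight, note that $\sum_s\sqrt{L/\mu_s}\le2\sqrt{L/\mu}$. If $K=1$, stage $s$ uses weight $2T\le98+192\sqrt{L/\mu_s}$. If $K\ge2$, its inner objectives have curvature at least $\mu_s(q/48)^2$, so it uses at most

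$$q\left\{4\cdot96^{K-1}\,\frac{48}q\sqrt{L/\mu_s}+(3\bar Jq)^{K-1}+q^{K-1}\right\}.$$

Summing over $s$ proves the claim in both cases. □

*Proof of Theorem 1.* The point $\theta_0$ has both errors at most $LR$, which covers $m\le3000$ if $C$ is large. Let $m>3000$, so that $98\bar J\le m/2$. Use a $\sigma$-spread set with $\sigma=\sqrt m\,B_m$, and put

$$q=\left\lfloor\frac{m^{1/K}}{6\bar J}\right\rfloor,\qquad e=(15000\bar J^{3/2})^Km^{1/(2K)}B_m,\qquad\mu=\frac{64\cdot96^{2K}L}{m^2}+\frac eR.$$

Take $F=f+\frac\mu2\|\cdot-\theta_0\|^2$ and $y=\theta_0$.

If $q\ge48$, apply $\mathcal S_K$. By Lemma 4 its weight is at most $m/2+m/2^K\le m$. Since $q\ge m^{1/K}/(12\bar J)$, its residual is at most $e$.

If $q<48$, apply $\mathcal S_1$, whose weight is at most $m$. In this case $m<(288\bar J)^K$, so its residual $864\bar J\sqrt m\,B_m$ is again at most $e$.

Let $\hat\theta$ be the output. The minimizer of $F$ is within $R$ of $\theta_0$, and $e\le\mu R$. Strong convexity and (4) give

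$$\|\hat\theta-\theta_0\|\le R+\|\nabla F(\hat\theta)\|/\mu\le2R+\tfrac14\|\hat\theta-\theta_0\|.$$

Hence $\|\hat\theta-\theta_0\|\le8R/3$ and $\|\nabla f(\hat\theta)\|\le13\mu R/3$. By convexity, the gap is at most $(13\mu R/3)(11R/3)\le16\mu R^2$. This proves (5).

For (6), take the minimizing $m$ in (2), returning $\theta_0$ if it is zero, and take $K=\lceil\sqrt{\log N/\log\log N}\rceil$. □

### A.2. Proof of Theorem 2

The hard function is a smoothed maximum of affine functions, as in Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). We fit its slopes to the bias sequence.

*Choice of a scale.* Given $\sigma>0$, scan the calls from $N$ down to 1. Keep a call whenever the kept set remains $\sigma$-spread. Let $n(\sigma)$ be one plus the number kept. By (2),

$$Q\le LR/n(\sigma)^2+\sqrt2\,\sigma/\sqrt{n(\sigma)}. \tag{11}$$

The inequality $\sigma n(\sigma)^{3/2}\le LR$ holds for small $\sigma$ and fails for large $\sigma$. Choose $\sigma$ so that it holds at $\sigma$ and fails at $2\sigma$. Write $n=n(\sigma)$ and $n'=n(2\sigma)$. Then $2n'^{3/2}>n^{3/2}$, and (11) at $2\sigma$ gives

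$$Q\le(2+2\sqrt2)\sigma/\sqrt{n'}\le7\sigma/\sqrt n. \tag{12}$$

*Choice of the slopes.* Let $k_1<\dots<k_{n-1}$ be the kept calls. Put $k_0=0$ and $k_n=N+1$. We claim that for each $1\le j\le n$ there is $w_j\ge1$, with $j+w_j-1\le n$, such that

$$b_k\ge\sigma/\sqrt{2w_j}\qquad\text{whenever }k_{j-1}<k<k_{j+w_j-1}. \tag{13}$$

If no call lies strictly between $k_{j-1}$ and $k_j$, take $w_j=1$. Otherwise let $k^*$ minimize $b_k$ over those calls. Since $k^*$ was rejected, one of two cases holds:

- $b_{k^*}>\sigma$, and we take $w_j=1$;
- for some $w\ge1$ with $j+w-1\le n-1$, all calls from $k^*$ to $k_{j+w-1}$ have $b_k>\sigma/\sqrt{w+1}$, and we take $w_j=w$.

The minimality of $b_{k^*}$ gives (13) in both cases.

Let $p_j\in\mathbb R^n$ be the uniform probability vector on $\{j,\dots,j+w_j-1\}$. With $a=\sigma/8$, put $f=H^{1/L}$, where

$$H(x)=\max\left\{\max_{j\le n}\Big(a\langle p_j,x\rangle-\frac{3ja^2}L\Big),\ -\frac{aR}{\sqrt n}\right\}.$$

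The minimum of $f$ is $-aR/\sqrt n$. It is attained at $-R\mathbf 1/\sqrt n$, a point of norm $R$.

*The play.* The adversary reveals coordinate $j$ in round $k_j$. It returns $\nabla f(x_k)$ with the hidden coordinates erased.

Suppose $k_{j-1}<k\le k_j$. Then $x_k$ is zero on coordinates $j,\dots,n$. The Moreau minimizer $y$ is within $a/L$ of $x_k$, so $|a\langle p_i,y\rangle|\le a^2/L$ for $i\ge j$. Pieces $i>j$ are therefore inactive.

For $i\le j$, either all coordinates in the support of $p_i$ are revealed by the end of round $k$, or (13) gives $a\|p_i\|\le b_k$. The erased part of the gradient thus has norm at most $b_k$.

At the output, $\sigma n^{3/2}\le LR$ gives

$$f\ge H(y)\ge-4na^2/L\ge-aR/(2\sqrt n).$$

The gap is at least $aR/(2\sqrt n)$. The constant piece is inactive, so the gradient has coordinate sum $a$ and norm at least $a/\sqrt n$. Lemma 2 and (12) finish the proof. □

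### A.3. Proof of Theorem 3

We construct a sequence of adversaries, each stronger than the previous one by a constant factor. They play the coordinate game and also announce a value $\phi_k$ in each round. The *price* of a round is $b_k^{-2}$, so rounds with infinite tolerance are free. Inequalities between vectors are coordinatewise.

An adversary has *type $(a,W,\tau)$* if $a\le1\le\tau$, $|I|\le\tau$, and the following holds against every player who submits points $x_k\le\mathbf 1$ at total price at most $W$.

1. Every announced value satisfies $\phi_k\ge-\tau$.
2. Whenever play stops, even before the first round, there are a convex $\tau$-smooth function $\Phi$ and a unit vector $w\ge0$ such that
$$\Phi(0)=0,\qquad\Phi(x_k)=\phi_k,\qquad\|\nabla\Phi(x_k)-\tilde g_k\|\le b_k,$$
and, at every $x\in\mathbb R^I$,
$$\nabla\Phi(x)\ge0,\qquad\|\nabla\Phi(x)\|_1\le\tau,\qquad\langle\nabla\Phi(x),w\rangle\ge a.$$

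By convexity, any such function satisfies

$$\Phi(x)\le\langle\nabla\Phi(x),x\rangle\le\tau\max\{0,\max_ix_i\}. \tag{14}$$

Type $(1,1,1)$ is attained with one coordinate that is never revealed. The adversary answers zero throughout and takes $\Phi(x)=x$. This is valid because the price bound forces $b_k\ge1$.

**Lemma 5.** *Suppose type $(a,W,\tau)$ is attainable and $E=a^2W\ge1$. Put $M=\lceil40000E\rceil$. Then the type*

$$a'=\frac a{\sqrt{9M/8}},\qquad W'=\frac32MW,\qquad\tau'=143M^2\tau$$

*is attainable. It satisfies $a'^2W'=\frac43E$.*

*Proof.* We arrange two chains of copies of the given adversary so that the player must divide its budget between them. One chain then stays short. A new coordinate, whose slopes are assigned after the play, handles the inaccurate rounds.

*Step 1: the construction.* Each chain has $2M$ copies, and the copies use disjoint coordinates. There is one further coordinate $u$, which is never revealed. The total number of coordinates is $4M|I|+1\le\tau'$.

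A copy is *closed* once its play has stopped, its function $\Phi_i$ and vector $w_i$ have been fixed, and all its coordinates have been revealed. At the start of each round, the first copy in each chain that is not closed is *open*. Later copies are *waiting*. They have not been played, and all their coordinates are hidden.

For $(z,z')\in\mathbb R^{2M}\times\mathbb R^{2M}$, put

$$\zeta_i=z_i-71M\tau i,\qquad\zeta'_j=z'_j-3\tau j.$$

Let $H(z,z')$ be the maximum of the following pieces:

$$\begin{aligned}&\text{first kind:}&&\zeta_i,\\&\text{second kind:}&&\frac1{10}\sum_{i\in S}\zeta_i+7M\tau+\zeta'_j,\qquad|S|=10.\end{aligned}$$

The *weight* of a copy is the corresponding coordinate of $\nabla H^\tau$. Weights lie in $[0,1]$ and sum to at most 2.

On receiving $(x,b)$, form the vector $v$ of the values of the copies at their parts of $x$. For a closed copy, evaluate its function. For an open copy, play a free round. For a waiting copy, use zero. Announce

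$$\phi=H^\tau(v)-H^\tau(0).$$

*Step 2: the active pieces.* By (14), all entries of $v$ are at most $\tau$. The open entries are at least $-\tau$. The Moreau minimizer $y$ satisfies $v-\tau\mathbf 1\le y\le v$. Evaluate $\zeta$ and $\zeta'$ at $y$, and denote their maxima by $\zeta_*$ and $\zeta'_*$. The open copy in the second chain gives $\zeta'_*\ge-(6M+2)\tau$, and so

$$0<7M\tau+\zeta'_*\le7M\tau. \tag{15}$$

We draw three conclusions.

(i) *Waiting copies have weight zero.* In the second chain, a waiting entry of $\zeta'$ is strictly below the open entry. In the first chain, a waiting entry of $\zeta$ is at most $\zeta_*+2\tau-71M\tau<\zeta_*-70M\tau$. It cannot give an active piece of the first kind. By (15), an active piece of the second kind satisfies $\sum_{i\in S}(\zeta_*-\zeta_i)\le70M\tau$, so it cannot contain that entry either.

(ii) *The two open copies have total weight at most $1.1$.* This holds for every piece, and hence for convex combinations.

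(iii) *At most nine pieces of the first kind are active.* Ten of them would, by (15), produce a strictly larger piece of the second kind.

Moreover, $H^\tau(v)\ge H(y)\ge-2\tau-142M^2\tau$ and $H^\tau(0)\le H(0)<0$. Thus $\phi\ge-\tau'$.

*Step 3: the answer.* Let $p,p'$ be the weights of the two open copies. Assign them tolerances $\beta_1,\beta_2$ given by

$$\beta_1^{-2}=1.1\,p(p+p')b^{-2},\qquad\beta_2^{-2}=1.1\,p'(p+p')b^{-2}.$$

If the new price would take a copy's total above $W$, close that copy and use its exact gradient. Its function agrees with the value just obtained in the free round. Otherwise play the same point again with the assigned tolerance.

Return the weighted sum of these answers and of the exact gradients of the previously closed copies. Errors from different copies are orthogonal, so their total squared contribution is at most

$$\tfrac{10}{11}b^2. \tag{16}$$

By (ii), the assigned prices sum to at most $1.331b^{-2}$. Over the whole play they sum to less than $\frac43W'=2MW$. Every closed copy has been assigned more than $W$, counting its last, refused price. Hence at most $2M-1$ copies are ever closed. In particular, both chains always have an open copy.

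*Step 4: a common direction for the precise rounds.* When play stops, one chain has at most $M-1$ closed copies. Call it the short chain, choosing the first chain if both qualify. Fix $\Phi_i$ and $w_i$ for all remaining copies, and put

$$\Psi(x)=H^\tau\big((\Phi_i(x^i))_i\big)-H^\tau(0),$$

where $x^i$ is the part of $x$ belonging to copy $i$.

The function $\Psi$ is convex because $H^\tau$ is convex and nondecreasing. It agrees with all announced values, and $\Psi(0)=0$. Its gradient is nonnegative and has $\ell_1$ norm at most $2\tau$.

It is also $2\tau$-smooth. The change in the inner gradients contributes at most $\tau$ to the Lipschitz constant, because the weights are at most 1. The change in the weights contributes at most $\tau\cdot\tau^{-1}\cdot\tau$, because each $\Phi_i$ is $\tau$-Lipschitz. Write $g_k=\nabla\Psi(x_k)$.

Put $\beta=4a/\sqrt M$, and call a round *precise* if $b_k^2<11\beta^2$. There are at most $11\beta^2W'=264E$ precise rounds.

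Let $\mathcal P$ consist of the first $M$ copies of the short chain. If this is the second chain, add every copy whose piece of the first kind was active in some precise round. By (iii),

$$|\mathcal P|\le M+9\cdot264E\le\tfrac{17}{16}M.$$

By (i), every piece active in a precise round puts total weight at least 1 on $\mathcal P$. The vector $\bar w=a^{-1}\sum_{i\in\mathcal P}w_i$ therefore satisfies

$$\|\bar w\|^2\le\frac{17M}{16a^2},\qquad\langle g_k,\bar w\rangle\ge1\ \text{ in every precise round}. \tag{17}$$

In all rounds $\langle g_k,\bar w\rangle\ge0$.

*Step 5: the final function.* Add the triple $(0,0,\nabla\Psi(0))$ to the data $(x_k,\phi_k,g_k)$. With $e_u$ the unit vector of coordinate $u$, define

$$\hat g_k=g_k+\beta\,(1-\langle g_k,\bar w\rangle)_+\,e_u.$$

By (17), the added term vanishes in precise rounds. In other rounds its squared norm is at most $\beta^2\le b_k^2/11$. With (16), this gives $\|\hat g_k-\tilde g_k\|\le b_k$.

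All the $x_k$ are orthogonal to $e_u$, and

$$\|\hat g_k-\hat g_l\|^2\le(1+\beta^2\|\bar w\|^2)\|g_k-g_l\|^2\le18\|g_k-g_l\|^2.$$

The original data satisfy (7) with $\Lambda=2\tau$. The modified data therefore satisfy it with $\Lambda=36\tau\le\tau'$. Let $\Phi'$ be the function supplied by Lemma 1.

Each $\hat g_k$ is nonnegative and has $\ell_1$ norm at most $2\tau+\beta\le\tau'$. Furthermore,

$$\langle\hat g_k,\ \bar w+e_u/\beta\rangle\ge1,\qquad\|\bar w+e_u/\beta\|^2\le\frac{9M}{8a^2}=a'^{-2}.$$

These properties of the $\hat g_k$ pass to their convex hull, and hence to all gradients of $\Phi'$. Normalizing $\bar w+e_u/\beta$ gives the required unit vector. □

*Proof of Theorem 3.* Apply Lemma 5 a total of $n$ times, starting from type $(1,1,1)$. At step $j$ we have $\log M=O(j+1)$. The resulting type $(a,W,\tau)$ satisfies

$$a^2W=(4/3)^n,\qquad\log\tau+\log(1/a)=O((n+1)^2). \tag{18}$$

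We next remove the restriction $x\le\mathbf 1$ and create a minimizer. Define

$$H_0(v_0,v)=\max\{v_0,\ \max_{i\in I}(v_i-3\tau),\ -3\tau\},\qquad f(x)=H_0^\tau(\Phi(x),5\tau x),$$

where $\Phi$ is the function named at the end of the play. Then $f$ is convex, with smoothness constant at most $\tau+(\tau^2+25\tau^2)/\tau=27\tau$. Its minimum $-3\tau$ is attained at $-R_0w$, where $R_0=3\tau/a$. Each coordinate of the Moreau minimizer lies between the corresponding argument minus $\tau$ and that argument.

Suppose a submitted point satisfies $x\le\mathbf 1$. Pass the round to the adversary. The piece $v_0$ is then at least $-2\tau$ at the Moreau minimizer. The constant piece and the pieces of hidden coordinates are at most $-3\tau$, so they are inactive. The announced value determines all the weights. Replacing $\nabla\Phi(x)$ by the adversary's answer gives a valid answer for $f$.

Suppose instead that $t=\max_ix_i>1$. By (14), the piece $v_0$ is at most $\tau t$, whichever $\Phi$ is eventually chosen. Some coordinate piece is at least $5\tau t-4\tau>\tau t$. Only pieces of revealed coordinates are active. We can therefore return the exact gradient without consulting the adversary.

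In both cases $f(x)\ge-2\tau$, so the gap is at least $\tau=aR_0/3$. Also $\nabla f(x)$ is a convex combination of $\nabla\Phi(x)$ and the vectors $5\tau e_i$. Each of these has inner product at least $a$ with $w+a\mathbf 1/(5\tau)$, a vector of norm at most 2. Hence $\|\nabla f(x)\|\ge a/2$.

Now rescale to the function $x\mapsto s(R/R_0)f(R_0x/R)$, with $s=\bar b\sqrt W$. Its minimizer has norm $R$. The tolerances passed to the game are $b_k/s$, whose total price is at most $W$. The rescaled function is $L$-smooth provided

$$27\tau R_0\sqrt W\le LR/\bar b.$$

By (18), the left side is at most $\exp(C_1(n+1)^2)$ for a universal $C_1$. Put $\kappa_0=e^{C_1}$, and take the largest $n\ge0$ with $C_1(n+1)^2\le\log(LR/\bar b)$. By Lemma 2, both errors are at least

$$sa/3=\tfrac13\bar b\,(4/3)^{n/2}.$$

This proves a). The adversary never uses future tolerances, so they may be chosen adaptively.

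For b), take $b_k=LRN^{-3/2}2^{-v(k)/2}$, with $v(k)$ as in Section 4.1. The set of all $N$ calls is $\sqrt2LRN^{-3/2}$-spread, so $Q\le3LR/N^2$. Since $\sum_{k\le N}2^{v(k)}\le N(1+\log_2N)$, part a) applies for large $N$ with

$$\bar b=\frac{LR}{N^2\sqrt{1+\log_2N}}.$$

The factor $\sqrt{1+\log_2N}$ and the constants are absorbed by decreasing $c$. □

### A.4. Proof of Proposition 1

For the upper bound, the case $m=0$ follows from $\|\nabla\ell(\theta_0)\|^2\le2L\Delta$. For $m\ge1$, use only the $m$ most accurate calls, and put $b=b_{(m)}$. At each of them, move from $\theta$ to $\theta+g/L$, where $g$ is the answer. Smoothness gives

$$\ell(\theta+g/L)-\ell(\theta)\ge\frac{\|g\|^2}{2L}-\frac{b\|g\|}L\ge\frac{\|g\|^2}{4L}-\frac{b^2}L.$$

Return the queried point with the smallest $\|g\|$. There $\|g\|^2\le4L\Delta/m+4b^2$, so $\|\nabla\ell\|^2\le8L\Delta/m+10b^2$. Minimizing over $m$ gives the bound $16P$.

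For the lower bound, we use the function $F_n:\mathbb R^n\to\mathbb R$ of Carmon et al. (2020). By Lemma 2 of Arjevani et al. (2023), it has these properties:

- it is $152$-smooth, $F_n(0)-\inf F_n\le12n$, and $\|\nabla F_n\|_\infty\le23$;
- if $x$ is supported on the first $j$ coordinates, then $\nabla F_n(x)$ is supported on the first $j+1$;
- if $x_n=0$, then $\|\nabla F_n(x)\|>1$.

Put $\varepsilon^2=P/3648$. Let $m$ be the number of calls with $b_k<23\varepsilon$, and let $n=m+1$. Since $b_{(m)}^2\le P/2$, the definition of $P$ gives $L\Delta/n\ge P/2=1824\varepsilon^2$. The function

$$f(x)=\frac{152\varepsilon^2}L\,F_n\!\left(\frac{Lx}{152\varepsilon}\right)$$

is therefore $L$-smooth, with initial gap at most $\Delta$.

At each of these $m$ calls, reveal the next coordinate and answer exactly. At every other call, erase the single hidden coordinate on which the gradient may be nonzero. This causes an error of at most $23\varepsilon\le b_k$. The last coordinate stays hidden, so the output has gradient norm greater than $\varepsilon$. Lemma 2 completes the proof. □
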